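# Uniqueness and Global Convergence of the SRIVC Estimator under White Input: A Sharp Relative-Degree Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing consistency results for the Simplified Refined Instrumental Variable method for Continuous-time systems (SRIVC) are generic and local. We obtain global results for stable, strictly proper, single-input single-output systems of known order, driven in open loop by white noise through a zero-order hold. If the model has relative degree $r\le 2$, the true system is the only possible fixed point of the asymptotic iteration and the only local minimum of the asymptotic output error criterion. This holds at every sampling period, for systems and models with poles below the Nyquist frequency. For every model structure with $r\ge3$, an open set of systems has a false local minimum, which is also a fixed point, at all sufficiently small sampling periods. We also prove that the iterations, computed from interpolated output samples, converge to a strongly consistent estimate when the sampling is fast enough and the record is long enough. For $r\le2$, any stable initial filter within a prescribed bandwidth can be used. For $r\ge3$, any such filter with real poles can be used if all damping ratios of the system exceed $\cos(\pi/r)$, and this constant cannot be lowered.

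## 1 Introduction

The SRIVC method [1] is a standard tool for estimating continuous-time (CT) transfer functions from sampled data. It is iterative, and it is usually started from a rough guess of the system bandwidth. Its user therefore needs to know whether the iteration can settle on a wrong model, and from which initial filters it reaches the right one.

The existing theory does not decide either question. Liu, Wang and Zheng [2] study convergence near the true parameters. Pan, González, Welsh and Rojas [3] bring the intersample behaviour into the analysis and obtain a generic consistency theorem, on which the efficiency analysis in [4] is built. Their uniqueness argument needs a certain cross-covariance matrix to be non-singular at the limit of the iterations, and non-singularity is proved outside a set of measure zero. A false limit would lie in precisely this exceptional set, so it is not excluded. Their convergence argument is a linearisation at the true parameters. A further difficulty is that the algorithm filters an interpolated output, which adds an error term to the regressor [5].

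The fixed points of the iteration are stationary points of the output error criterion. For discrete-time (DT) models with white input, Söderström and Stoica [6] proved uniqueness when the numerator has sufficiently many coefficients. Stearns [7] conjectured that the criterion is unimodal for any model of sufficient order, and Fan and Nayeri [8] gave counterexamples. For relative degree at most one, the CT and DT refined instrumental variable methods have the same limiting points [9], so uniqueness in that case is essentially known. At higher relative degree, the sampled models are cut out of the DT model set by transcendental constraints, and the DT results do not apply.

Throughout, the system is stable, strictly proper and of known order, and the input is white and applied through a zero-order hold (ZOH). We prove the following.

* Uniqueness holds for all systems if and only if the model has relative degree $r\le2$ (Theorem 1). The positive part needs only the Nyquist condition. The negative part occurs for an open set of systems under fast sampling, so the uniqueness statement in [3] needs an extra hypothesis when $r\ge3$.
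* Under fast sampling, the implemented iteration converges from every initial filter at which an explicit determinant of order $r-1$ is non-zero (Theorem 3).
* This determinant never vanishes for stable filters if $r\le2$. If $r\ge3$, it never vanishes for stable filters with real poles when the damping ratios exceed the sharp bound $\cos(\pi/r)$ (Theorem 4).

The proofs reduce one asymptotic SRIVC step exactly to $r-1$ linear equations. The reduction uses interpolation at the mirror images of the poles, an idea from $H^2$ approximation [10]. For $r=2$, uniqueness then depends on the sign of one double integral, which we determine with Foster's reactance theorem [11]. The damping bound comes from a theorem of Schoenberg on multiply positive sequences [12].

Section 2 fixes the notation and Section 3 contains the theorems. Section 4 gives examples and Section 5 concludes. Supporting lemmas are proved in the Appendix.

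## 2 Preliminaries

### 2.1 System, model and estimator

Let $T$ be the sampling period and $t_k=kT$. For a proper CT transfer function $F$, let $\mathcal Z\{F\}$ be its ZOH equivalent. Let $\mathcal Y\{F\}$ be the equivalent used to filter the output, which may be either the ZOH or the first-order hold (FOH) equivalent. The stationary data satisfy
$$y(t_k)=\mathcal Z\{G^*\}u(t_k)+v(t_k),\qquad G^*=B^*/A^*.$$
The model is $G=B/A$, where
$$A(s)=a_1s^n+\dots+a_ns+1,\qquad B(s)=b_0s^m+\dots+b_m,\qquad 0\le m<n.$$
Its parameter vector is $\theta=[a_1,\dots,a_n,b_0,\dots,b_m]^\top$, and that of the system is $\theta^*$. We put
$$r=n-m,\qquad \nu=r-1,\qquad \mathbb S=\{s:\operatorname{Re}s<0,\ |\operatorname{Im}s|<\pi/T\}.$$
Let $\Theta$ be the set of $\theta$ with $a_1\neq0$ and all zeros of $A$ in $\mathbb S$. Let $\Theta^\circ$ be the subset on which $A$ and $B$ are coprime. The zeros of $A$ and $A^*$ are denoted by $\lambda_i$ and $\lambda_i^*$.

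The regressor, instrument and output error are
$$\varphi=\big[-\mathcal Y\{s^n/A\}y,\dots,-\mathcal Y\{s/A\}y,\ \mathcal Z\{s^m/A\}u,\dots,\mathcal Z\{1/A\}u\big]^\top,$$
$$\hat\varphi=\mathcal Z\{\partial G/\partial\theta\}u,\qquad \varepsilon=y-\mathcal Z\{G\}u.$$
Each instrument is generated by a single filtering operation, as in [4]. With the DT filters started from rest, define
$$R_N(\theta)=\frac1N\sum_{k=1}^N\hat\varphi(t_k)\varphi^\top(t_k),\qquad V_N(\theta)=\frac1N\sum_{k=1}^N\varepsilon^2(t_k).$$
The SRIVC iteration is $\theta_{j+1}=S_N(\theta_j)$, where
$$S_N(\theta)=R_N^{-1}\,\frac1N\sum_{k=1}^N\hat\varphi(t_k)\,\mathcal Y\{1/A\}y(t_k)=\theta-\tfrac12R_N^{-1}\nabla V_N. \tag{1}$$
The second form follows from $\mathcal Y\{1/A\}y-\varphi^\top\theta=\varepsilon$. The asymptotic map $S$ is obtained by using the stationary expectations $R=E\{\hat\varphi\varphi^\top\}$ and $V=E\{\varepsilon^2\}$.

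**Definition 1.** A *fixed point* of $S$ is a vector $\theta\in\Theta^\circ$ at which $R$ is non-singular and $\nabla V=0$. Fixed points of $S_N$ are defined likewise.

### 2.2 The sampled model in the bilinear variable

Write $\mathcal P_k$ for the real polynomials of degree at most $k$, and put $\mathcal H(D)=\{Q/D:Q\in\mathcal P_{\deg D-1}\}$. For a strictly proper rational $f$, and $g$ analytic at the poles of $f$, let $[f,g]$ be the sum of the residues of $fg$ at those poles. For stable, strictly proper $f$ and $g$,
$$\langle f,g\rangle:=\frac1{2\pi}\int_{\mathbb R}f(\mathrm i\omega)g(-\mathrm i\omega)\,d\omega=[f,g(-\,\cdot)]. \tag{2}$$
The corresponding $H^2$ norm is $\|\cdot\|$.

We express DT transfer functions in the variable $w=\frac2T\frac{z-1}{z+1}$. Let
$$\tau(s)=\frac2T\tanh\frac{Ts}2,\qquad \sigma(w)=\frac2T\operatorname{artanh}\frac{Tw}2.$$
The function $\tau$ maps the strip $|\operatorname{Im}s|<\pi/T$ conformally onto $\mathbb C\setminus\{w\in\mathbb R:|w|\ge2/T\}$. It preserves the sign of the real part, and its inverse is $\sigma$.

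For a strictly proper $F$ with poles in $\mathbb S$, and for a denominator $A$, define
$$\hat F(w)=\Big[F,\ \frac{\tau(s)/s}{w-\tau(s)}\Big],\qquad \hat A(w)=a_1\prod_{i=1}^n\frac{\lambda_i}{\tau(\lambda_i)}\big(w-\tau(\lambda_i)\big), \tag{3}$$
where the residues are taken in $s$. Write $\hat G=\hat B/\hat A$ and $\hat G^*=\hat B^*/\hat A^*$. Define also
$$g_i(w)=\sigma(w)^{i+1}/w,\qquad \ell_i(f)=[f,g_i].$$
By Lemma A.1, $\mathcal Z\{F\}=(1-Tw/2)\hat F$, and $F$ has relative degree at least $r$ exactly when $\ell_i(\hat F)=0$ for $0\le i<\nu$.

Put $D_1=\hat A^2$ and $D_2=\hat A\hat A^*$. For $0\le l<\nu$, define $P_l\in\mathcal P_{2n-1}$ and $\rho_l$ by
$$P_l(-w)\equiv D_2(-w)g_l(w)\pmod{D_1(w)},\qquad \rho_l=P_l/D_2. \tag{4}$$
The congruence means agreement at the zeros of $D_1$, counted with multiplicity.

If $A^*$ and $B^*$ are coprime, so are $\hat A^*$ and $\hat B^*$, by Lemma A.1. There are then unique $\alpha_l\in\mathcal P_n$ and $\beta_l\in\mathcal P_{n-1}$ with
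$$\alpha_l\hat B^*-\beta_l\hat A^*=P_l,\qquad \alpha_l(0)=0. \tag{5}$$
Finally, for $0\le i,l<\nu$, let
$$\Lambda_{il}=\ell_i(\rho_l),\qquad \Gamma_{il}=\ell_i(\hat G^*\alpha_l/\hat A),\qquad \gamma_i=\ell_i(\hat B^*/\hat A). \tag{6}$$
Lemma A.2 shows that $\Lambda$ governs the stationary points of $V$ and that $\Lambda-\Gamma$ governs the iteration. Empty sums equal zero and empty determinants equal one.

## 3 Theoretical Results

The following assumptions are in force throughout.

**Assumption 1.** $A^*$ is stable and has degree $n$, $\deg B^*\le m$, and $A^*$ and $B^*$ are coprime.

**Assumption 2.** The input is applied through a ZOH, and its samples are uncorrelated with zero mean and unit variance. The disturbance $v$ has finite variance and is independent of $u$. The pair $(u,v)$ is stationary and ergodic.

**Assumption 3.** The zeros of $A^*$ satisfy $|\operatorname{Im}\lambda_i^*|<\pi/T$.

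The disturbance may be coloured. Note that $r$ is the relative degree of the model, which may be smaller than that of the system.

**Theorem 1 (Uniqueness).**

1. *If $r\le2$, then $\theta^*$ is the only stationary point of $V$ in $\Theta^\circ$ and the only local minimum of $V$ in $\Theta$. In particular, $S$ has no fixed point other than $\theta^*$.*
2. *For every $(n,m)$ with $r\ge3$, there are a non-empty open set $\mathcal U$ of systems, a compact set $K$ disjoint from $\mathcal U$, and $T_0>0$ with the following property. If $\theta^*\in\mathcal U$ and $T<T_0$, then $K\subset\Theta^\circ$, and $K$ contains a local minimum of $V$ that is a fixed point of $S$.*

*Proof of Theorem 1, Statement 1.* Let $\theta\in\Theta^\circ$ be stationary. By Lemma A.2, $\hat G^*-\hat G=\sum_{l<\nu}\eta_l\rho_l$ with $\Lambda\eta=0$. If $r=1$, the sum is empty, so $\theta=\theta^*$. If $r=2$, the same conclusion follows once we show that the scalar $\Lambda$ is positive.

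Let $I=[-T/2,T/2]$. Then
$$g_0(w)=\frac1T\int_I\frac{dx}{1+xw}=\frac1T\int_I\frac{dy}{1-yw}. \tag{7}$$
For $i=1,2$, put $d_i(x)=\prod(1-\mu x)$, the product being over the $2n$ zeros $\mu$ of $D_i$. These real polynomials have all their zeros in the open left half-plane. They are positive on $I$, because no $\mu$ is real with $|\mu|\ge2/T$.

Let $\psi(x)=D_2(1/x)/D_1(-1/x)$, which is a constant multiple of $d_2(x)/d_1(-x)$. For $x\in I\setminus\{0\}$, the function
$$\rho^x(w)=\frac{1-\psi(x)D_1(-w)/D_2(w)}{1-xw}$$
has a removable singularity at $w=1/x$ and belongs to $\mathcal H(D_2)$. It satisfies $\rho^x(-w)\equiv(1+xw)^{-1}$ modulo $D_1$. Hence $\rho_0=T^{-1}\int_I\rho^x\,dx$ by (4) and (7). Since $[f,(1-yw)^{-1}]=f(1/y)/y$, we obtain
$$\Lambda=\frac1{T^2}\iint_{I^2}\frac{\psi(x)/\psi(y)-1}{x-y}\,dx\,dy. \tag{8}$$
The integrand extends continuously to the diagonal.

We now average the integrand over the symmetries of the square. Write $\log(\psi(x)/\psi(0))=e_x+o_x$, with $e$ even and $o$ odd. Averaging over $(x,y)\mapsto(y,x)$ gives
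$$\frac{\sinh(e_x-e_y+o_x-o_y)}{x-y}.$$
Averaging this over $(x,y)\mapsto(-x,-y)$ gives
$$\cosh(e_x-e_y)\frac{\sinh(o_x-o_y)}{x-y}=W(x,y)\,\frac{Z(x)-Z(y)}{x-y},$$
where $Z(x)=\tanh o_x$ and $W=\cosh(e_x-e_y)\cosh o_x\cosh o_y$. The function $Z$ is odd, and $W\ge1$ is even in each variable. A last average over $y\mapsto-y$ therefore yields
$$\Lambda=\frac1{T^2}\iint_{I^2}W(x,y)\,\frac{xZ(x)-yZ(y)}{x^2-y^2}\,dx\,dy. \tag{9}$$

With $d=d_1d_2$, we have $\exp(2o_x)=\psi(x)/\psi(-x)=d(x)/d(-x)$. Thus $Z$ is the odd part of $d$ divided by its even part. For a real stable polynomial of degree $4n$, Foster's theorem [11] states that this ratio has the form
$$Z(x)=\sum_{l=1}^{2n}\frac{\kappa_lx}{x^2+\omega_l^2},\qquad \kappa_l>0,\quad\omega_l>0.$$
Consequently,
$$\frac{xZ(x)-yZ(y)}{x^2-y^2}=\sum_{l=1}^{2n}\frac{\kappa_l\omega_l^2}{(x^2+\omega_l^2)(y^2+\omega_l^2)}>0,$$
and $\Lambda>0$.

It remains to exclude a local minimum with $A=A_1Q$ and $B=B_1Q$, where $\deg Q\ge1$. If $B=0$, take $Q=A$. Replacing $Q$ by a nearby real polynomial $Q'$ of the same degree, and renormalising, leaves $G$ unchanged. All the resulting parameter vectors are therefore local minima, so $\partial V/\partial b_m=0$ at each of them.

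Let $H\in H^2$ be the Laplace transform of the step function whose value on $((k-1)T,kT]$ is the $k$th impulse response coefficient of $\mathcal Z\{G^*-G\}$. The $k$th coefficient of any strictly proper $\mathcal Z\{F\}$ is the integral of the impulse response of $F$ over that interval. Hence $\partial V/\partial b_m=0$ reads
$$\langle 1/(A_1Q'),H\rangle=0.$$
By analyticity, this also holds for complex $Q'$ near $Q$.

Choose a zero $\lambda$ of $Q$, put $q(s)=(s+\bar\lambda)/(s-\lambda)$, and take $Q'=Q(1-\epsilon q)$. Expanding in $\epsilon$ shows that $H$ is orthogonal to $q^l/A$ for every $l\ge0$. The function $q$ maps the right half-plane conformally onto the unit disc, and $1/A$ is outer. By Beurling's theorem [13], the functions $q^l/A$ span a dense subspace of $H^2$. Thus $H=0$, so $G=G^*$ by Lemma A.1. This contradicts Assumption 1. ∎

*Proof of Theorem 1, Statement 2.* Call a compact set $K$ a *trap* for a continuous function $f$ if $\min_Kf<\min_{\partial K}f$. Every minimiser over a trap is a local minimum. A trap remains one when $f$ is perturbed by a uniformly small amount on $K$.

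*Step 1: a trap with $m=0$ and $n=r$.* Fix $\phi\in(\pi/r,\pi/(r-1))$. Since $r\ge3$, we have $\phi<\pi/2$, so
$$G_0(s)=\frac1{s^2+2s\cos\phi+1}$$
is stable. For stable $A$, (2) gives
$$\langle1/A,G_0\rangle=\frac{\operatorname{Im}A(e^{\mathrm i\phi})}{|A(e^{\mathrm i\phi})|^2\sin\phi}. \tag{10}$$
Let $\chi(A)=\langle1/A,G_0\rangle/\|1/A\|$. Since $\sin r\phi<0$, $\chi$ is negative at $A=(1+\mu s)^r$ for large $\mu$. Choose $\delta>0$ with $\inf\chi<-\delta$, the infimum being over stable $A$ of degree $r$ with $A(0)=1$.

We claim that the set of these $A$ with $\chi(A)\le-\delta$ is compact. Take a sequence in it and rescale so that $A(1)=1$. The coefficients are positive, so a subsequence converges to some $A_\infty\ne0$ with non-negative coefficients. By Hurwitz's theorem, $A_\infty$ has no zeros in the open right half-plane. Fatou's lemma and (10) give
$$0<\delta\,\|1/A_\infty\|_{L^2}\le-\frac{\operatorname{Im}A_\infty(e^{\mathrm i\phi})}{|A_\infty(e^{\mathrm i\phi})|^2\sin\phi}<\infty.$$
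Hence $A_\infty$ has no zeros on the imaginary axis. It also has degree $r$, because $\sin l\phi\ge0$ for $0\le l<r$. This proves the claim.

With $\beta=b_0\|1/A\|$, we have $\|G_0-G\|^2=\|G_0\|^2+\beta^2-2\beta\chi(A)$. Consider the stable models of degree $r$ in
$$K=\{\theta:\ \beta<0,\ \beta^2-2\beta\chi(A)\le-\delta^2\}.$$
On this set, $\chi\le-\delta$ and $\delta^2/(2\|G_0\|)\le|\beta|\le2\|G_0\|$. Thus $K$ is compact. The second defining inequality is an equality on $\partial K$ and is strict somewhere in $K$. So $K$ is a trap for $\|G_0-G\|^2$.

*Step 2: a system of order $r$.* Put $G^*=G_0/(1+s/M)^{r-2}$. As $M\to\infty$, $G^*\to G_0$ in $H^2$. Hence $K$ is a trap for $\|G^*-G\|^2$ when $M$ is large.

We shall also need the following quantities, defined for any $A$ of degree $n$:
$$\psi_A(x)=\prod_{i=1}^n\frac{(1-\lambda_i^*x)(1-\lambda_ix)}{(1+\lambda_ix)^2}=\sum_{l\ge0}c_lx^l,\qquad \Delta_k(A)=\det[c_{k+i-l}]_{i,l=0}^{k-1}. \tag{11}$$
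Uniformly on $K$, the Taylor coefficients of $\psi_A(x/M)$ tend to those of $(1+x)^{\nu-1}$. Therefore $M^{-(\nu-1)^2}\Delta_{\nu-1}(A)\to1$. We may thus fix $M$ so that, in addition,
$$\Delta_{\nu-1}(A)\ne0\quad\text{and}\quad\sum_i\lambda_i\ne\sum_i\lambda_i^*\qquad\text{on }K. \tag{12}$$
The system and all models in $K$ are coprime, have relative degree exactly $r$, and have non-zero static gain.

*Step 3: from $(n,m)$ to $(n+1,m+1)$.* Suppose that $G^*$ and $K$ have the properties obtained in Step 2. For $\xi\in[1/2,2]^2$, put
$$G_{\epsilon,\xi}(s)=G(s)\Big(1+\frac{\epsilon\xi_1}{G(0)(s+\epsilon^2\xi_2)}\Big).$$
Define $G^*_\epsilon$ from $G^*$ in the same way, with $\xi=(1,1)$.

The norm of $(G/G(0)-1)/s$ is bounded on $K$. Hence $G_{\epsilon,\xi}=G+\epsilon\xi_1/(s+\epsilon^2\xi_2)+O(\epsilon)$ in $H^2$, and similarly for $G^*_\epsilon$. By (2), the inner product of $G^*-G$ with $\epsilon/(s+\epsilon^2\xi_2)$ is $O(\epsilon)$. Rescaling the frequency in the slow terms gives, uniformly,
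$$\|G^*_\epsilon-G_{\epsilon,\xi}\|^2=\|G^*-G\|^2+\Big\|\frac1{s+1}-\frac{\xi_1}{s+\xi_2}\Big\|^2+O(\epsilon).$$
Thus $K\times[1/2,2]^2$ is a trap for small $\epsilon$.

The poles and zeros of the models in $K$ avoid a fixed disc about the origin. For small $\epsilon$, the added pole and zero lie in that disc, and are distinct and non-zero. Hence $G_{\epsilon,\xi}$ is coprime and determines $(\theta,\xi)$. By invariance of domain, the boundary of the image of $K\times[1/2,2]^2$ in the new parameter space lies in the image of the boundary. The image is therefore a trap.

The quantities in (12) change by $O(\epsilon^2)$, the relative degree is unchanged, and the static gains remain non-zero. Induction now gives a system and a trap satisfying (12) for every $(n,m)$ with $n-m=r$.

*Step 4: sampling.* By Lemma A.1,
$$V=E\{v^2\}+T\|\hat G^*-\hat G\|^2. \tag{13}$$
By Lemma A.3, the norm in (13) tends to $\|G^*-G\|$ as $T\to0$, uniformly on compact sets of stable models and systems. Therefore $K\subset\Theta^\circ$ is a trap for $V$, and (12) holds, for all small $T$ and all systems in a small closed ball about the one constructed. Let $\mathcal U$ be the interior of this ball. It is disjoint from $K$ by (12). By Lemma A.4, $R$ is non-singular at every minimiser of $V$ over $K$ once $T$ is small enough. ∎

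**Corollary 2.** *The following statements hold with probability one.*

1. *Let $r\le2$, and let $\mathcal C\subset\Theta^\circ$ be compact with $\theta^*$ in its interior. For all large $N$, $V_N$ has exactly one stationary point in $\mathcal C$. This point minimises $V_N$ over $\mathcal C$ and tends to $\theta^*$. Hence any sequence of SRIVC fixed points in $\mathcal C$ is strongly consistent.*
2. *In the situation of Statement 2 of Theorem 1, $S_N$ has a fixed point in $K$ for all large $N$.*

*Proof of Corollary 2.* We use the uniform convergence in Lemma A.6. In the first case, Theorem 1 forces all stationary points in $\mathcal C$ to approach $\theta^*$. The Hessian $\nabla^2V(\theta^*)=2E\{\hat\varphi\hat\varphi^\top\}$ is positive definite, since the instruments are linearly independent (see the proof of Lemma A.2). Thus $V_N$ is eventually strictly convex on a fixed ball about $\theta^*$, which gives uniqueness. By (13), the minimisers over $\mathcal C$ also approach $\theta^*$, so they are eventually stationary.

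In the second case, $K$ is eventually a trap for $V_N$. Every accumulation point of the minimisers of $V_N$ over $K$ minimises $V$ over $K$, and $R$ is non-singular there. Hence $R_N$ is eventually non-singular at these minimisers. ∎

We turn to the convergence of the iterations. The determinant $\Delta_\nu$ in (11) does not depend on $T$, on the numerators or on the noise.

**Theorem 3 (Convergence).** *Fix the system, and let $\mathcal A$ be a compact set of real monic polynomials of degree $n$ on which $\Delta_\nu\ne0$. There are $C,T_0>0$, with $CT_0\le1/4$, such that the following holds for $T<T_0$. Call $\theta_0\in\Theta^\circ$ admissible if its denominator, made monic, belongs to $\mathcal A$.*

1. *From every admissible $\theta_0$, the iteration $\theta_{j+1}=S(\theta_j)$ is well defined, remains in $\Theta^\circ$, and satisfies*
$$\|\theta_j-\theta^*\|\le(CT)^j,\qquad j\ge1.$$
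2. *Let $\mathcal C$ be a compact set of admissible vectors. With probability one, for all large $N$, iteration (1) is well defined from every $\theta_0\in\mathcal C$ and converges to a common limit $\hat\theta_N$, and $\hat\theta_N\to\theta^*$. Moreover, $\hat\theta_N$ is eventually the unique minimiser of $V_N$ over any fixed compact subset of $\Theta$ with $\theta^*$ in its interior.*

*Proof of Theorem 3, Statement 1.* By Lemma A.3, $\Delta_\nu(A^*)>0$. Choose a closed ball $\mathcal B$ of radius $\delta$ about $\theta^*$, consisting of stable coprime models of degree $n$ with $\Delta_\nu\ne0$. Add their monic denominators to $\mathcal A$. For small $T$, we have $\mathcal B\subset\Theta^\circ$.

At $T=0$, Lemma A.3 gives $\det(\Lambda-\Gamma)=\Delta_\nu$ and $\gamma=0$, and the maps $L_u,L_y$ are identities. Formula (17) for $S$ is therefore analytic in $(T,A)$ near $\{0\}\times\mathcal A$, and it is identically $\theta^*$ when $T=0$. By compactness, there is a $C$ such that, for small $T$,
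$$\|S(\theta)-\theta^*\|\le CT\ \text{ for admissible }\theta,\qquad \|\partial S/\partial\theta\|\le CT\ \text{ on }\mathcal B. \tag{14}$$
Take $CT_0\le\min(1,\delta)/4$. The first step then lands in $\mathcal B$. On $\mathcal B$, the map $S$ is a contraction with constant $CT$, and it fixes $\theta^*$ because $\nabla V(\theta^*)=0$. ∎

*Proof of Theorem 3, Statement 2.* The matrix $R$ is non-singular on $\mathcal C\cup\mathcal B$. By Lemma A.6, $S_N$ and its derivative converge uniformly on this set. By (14), for large $N$, $S_N$ maps $\mathcal C\cup\mathcal B$ into $\mathcal B$ and has Lipschitz constant at most $1/2$ on $\mathcal B$. All iterates therefore converge to its unique fixed point $\hat\theta_N\in\mathcal B$, and
$$\|\hat\theta_N-\theta^*\|\le2\|S_N(\theta^*)-\theta^*\|\to0.$$
By (13), $\theta^*$ is the unique global minimiser of $V$ in $\Theta$. Minimisers of $V_N$ over the stated compact set thus tend to $\theta^*$. They are eventually stationary points in $\mathcal B$, and so equal $\hat\theta_N$. ∎

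The next theorem identifies sets $\mathcal A$ to which Theorem 3 applies. The damping ratio of a pole $\lambda$ is $-\operatorname{Re}\lambda/|\lambda|$.

**Theorem 4 (Initial filters).** *Let $\omega_0>0$ be arbitrary.*

1. *If $r\le2$, then for every system, $\mathcal A$ may consist of all real monic polynomials of degree $n$ with zeros in $\{\operatorname{Re}s\le0,\ |s|\le\omega_0\}$.*
2. *If $r\ge3$ and all poles of the system have damping ratio greater than $\cos(\pi/r)$, then $\mathcal A$ may consist of all monic polynomials of degree $n$ with zeros in $[-\omega_0,0]$.*
3. *For every system and every $r$, $\Delta_\nu((s+\lambda)^n)>0$ for all large $\lambda$. Hence $\Delta_\nu\neq0$ for almost every initial filter.*
4. *Let $r\ge3$ and $\zeta<\cos(\pi/r)$. There are a system with all damping ratios greater than $\zeta$ and a compact interval $J\subset(0,\infty)$ such that, for every small $T$, $R$ is singular at the filter $A=(1+s/\lambda)^n$ for some $\lambda\in J$.*

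*Proof of Theorem 4.* For Statement 1, we have $\Delta_0=1$ and
$$\Delta_1=c_1=-\sum_i\lambda_i^*-3\sum_i\lambda_i>0.$$
This also gives Statement 3 when $r\le2$, so let $r\ge3$.

Statement 2 is Lemma A.5 with $p(x)=\prod_i(1-\lambda_i^*x)$.

For Statement 3, take $A=(s+\lambda)^n$. As $\lambda\to\infty$, the coefficients of $\psi_A(x/\lambda)$ tend to those of $(1+x)^n/(1-x)^{2n}$. By Lemma A.5, $\lambda^{-\nu^2}\Delta_\nu(A)$ has a positive limit. Thus $\Delta_\nu$ is a non-zero polynomial in the coefficients of the monic $A$.

For Statement 4, choose $\phi\in(\pi/r,\pi/(r-1))$ with $\cos\phi>\zeta$. Give the system the poles $-e^{\pm\mathrm i\phi}$, together with $r-2$ poles at $-M$ and $m$ poles at $-\epsilon$. For $\epsilon=0$ and $A=s^n$, the function $\psi_A$ is a polynomial of degree $\nu+1$. By (18), for large $M$, $\Delta_\nu$ has the sign of the coefficient of $x^\nu$ in $(1-2x\cos\phi+x^2)^{-1}$. This coefficient is $\sin(r\phi)/\sin\phi<0$.

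By continuity, $\Delta_\nu((s+\lambda)^n)<0$ for some small positive $\epsilon$ and $\lambda$. It is positive for large $\lambda$ by Statement 3. By Lemma A.3, $\det(\Lambda-\Gamma)$ changes sign between these two values of $\lambda$ for every small $T$. Lemma A.2 completes the proof. ∎

**Remark 5.** The bound $T_0$ in Theorem 3 depends on the system and on $\mathcal A$. We do not claim convergence at every sampling period allowed by Assumption 3. Nor do we claim that the false fixed points of Theorem 1 attract the SRIVC iteration. On the contrary, by Theorem 3 and Statement 3 of Theorem 4, almost every fixed initial filter leads to the true system once the sampling is fast enough, even when $V$ has false local minima.

## 4 Examples

The examples below are exact and can be checked by hand.

*A second-order system.* The simulations in [3] use $G^*=1/(0.04s^2+0.2s+1)$ and $T=0.1$. Here $r=2$ and Assumption 3 holds. With a white ZOH input, Theorem 1 excludes all false fixed points and local minima in $\Theta$ at this sampling period.

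*The Rao–Garnier system* [14]. This benchmark is
$$G^*=\frac{1600-6400s}{(s^2+s+4)(s^2+4s+400)}.$$
It has $r=3$ and is too lightly damped for Statement 2 of Theorem 4, but $\Delta_2$ can be examined directly. Writing $\log\psi_A=\sum_lp_lx^l/l$, we find
$$12\Delta_2=p_1^4+3p_2^2-4p_1p_3.$$
Here $p_1=\sum z$ and $p_3=\sum z^3$, where $z$ runs through each $-\lambda_i^*$ once and each $-\lambda_i$ three times.

Suppose that the zeros of $A$ lie in the closed left half-plane. Since the system has no real poles, each real part occurs at least twice in the list, so $0\le\operatorname{Re}z\le p_1/2$. At least four of these real parts are positive, and $\operatorname{Re}(z^3)\le(\operatorname{Re}z)^3$. Hence $p_3<p_1^3/4$ and $\Delta_2>0$. The conclusion of Statement 1 of Theorem 4 therefore holds for this benchmark too.

*A stationary model with the wrong sign.* Let $A=s^3+s^2+26s+17$ and $Q=s^2+s+34$. Both are stable, and
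$$A(-s)^2=(s-4)AQ+81A+36Q.$$
For $G_0=81/Q$ and $G=-36/A$, it follows that $(G_0-G)(-s)\equiv s+4$ modulo $A^2$. By (2), $G_0-G$ is orthogonal to every element of $\mathcal H(A^2)$ with relative degree at least three. Thus $G$ is a stationary point of $\|G_0-G\|^2$ for $(n,m)=(3,0)$, although its static gain has the wrong sign. The traps in Theorem 1 arise from the same sign reversal.

## 5 Conclusion

For a white ZOH input and a known system order, relative degree two is the exact limit up to which the SRIVC estimator and the output error criterion are free of false solutions for every system. Within this limit, uniqueness needs only the Nyquist condition, and sufficiently fast sampling gives convergence from all stable initial filters within a prescribed bandwidth. Beyond it, false fixed points occur for open sets of systems, and $\cos(\pi/r)$ is the sharp damping bound for convergence from all such filters with real poles. Coloured inputs, FOH inputs and closed-loop data are not covered by these results.

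## 6 Appendix

**Lemma A.1.** *Let $F$ be strictly proper with poles in $\mathbb S$, and let $\theta\in\Theta$.*

1. *We have $\mathcal Z\{F\}=(1-Tw/2)\hat F$ and $\ell_i(\hat F)=[F,s^i]$. The poles of $\hat F$ are the images under $\tau$ of those of $F$, with the same orders. In particular, $F\mapsto\hat F$ is injective.*
2. *If $f$ and $g$ are stable and strictly proper in $w$, the responses of $(1-Tw/2)f$ and $(1-Tw/2)g$ to $u$ have covariance $T\langle f,g\rangle$.*
3. *The relations $\widehat{Q/A}=(L_uQ)/\hat A$ and $\mathcal Y\{Q/A\}=(L_yQ)/\hat A$ define linear bijections $L_u$ of $\mathcal P_{n-1}$ and $L_y$ of $\mathcal P_n$, and $(L_yQ)(0)=Q(0)$.*

*Proof.* With $\mu=e^{\lambda T}$, the ZOH and FOH equivalents of $1/(s-\lambda)$ are
$$\frac{\mu-1}{\lambda(z-\mu)}=\Big(1-\frac{Tw}2\Big)\frac{\tau/\lambda}{w-\tau},\qquad -\frac1\lambda+\frac{(\mu-1)(z-1)}{T\lambda^2(z-\mu)}=-\frac1\lambda+\frac{\tau w}{\lambda^2(w-\tau)},$$
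where $\tau=\tau(\lambda)$. Both have the form $h_0+h_1/(w-\tau)$, with
$$(h_0,h_1)=\Big(-\frac{T\tau}{2\lambda},\ \Big(1-\frac{T\tau}2\Big)\frac\tau\lambda\Big)\quad\text{and}\quad(h_0,h_1)=\Big(\frac{\tau-\lambda}{\lambda^2},\ \frac{\tau^2}{\lambda^2}\Big), \tag{15}$$
respectively. Also, $\ell_i(\hat F)=(\tau/\lambda)\lambda^{i+1}/\tau=\lambda^i$ for $F=1/(s-\lambda)$. Linearity and differentiation with respect to $\lambda$ extend these formulas to every $F$.

On $\mathbb S$, the function $\tau$ is injective, and $\tau'$, $\tau/\lambda$ and $h_1$ do not vanish. Hence pole orders are preserved. Since $\mathcal Y$ also preserves constants, $L_u$ and $L_y$ are injective, and therefore bijective. Both holds preserve the static gain and $\hat A(0)=A(0)$, so $(L_yQ)(0)=Q(0)$.

For Statement 2, $z=e^{\mathrm i\vartheta}$ corresponds to $w=\mathrm i\omega$ with $d\vartheta=T\,d\omega/|1-\mathrm iT\omega/2|^2$. The claim follows from Parseval's identity. ∎

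**Lemma A.2.** *Let $\theta\in\Theta^\circ$. The functions $\rho_l$ are linearly independent, and the following holds.*

1. *If $\nabla V(\theta)=0$, then $\hat G^*-\hat G=\sum_l\eta_l\rho_l$ for some $\eta\in\mathbb R^\nu$ with $\Lambda\eta=0$.*
2. *$R(\theta)$ is non-singular if and only if $\Lambda-\Gamma$ is. In that case, $S(\theta)$ is given by (17) below.*

*Proof.* The derivative of $G$ in the direction $(\delta A,\delta B)$, where $\delta A(0)=0$, is $(A\,\delta B-B\,\delta A)/A^2$. By coprimeness, it vanishes only in the zero direction. Counting dimensions, the components of $\partial G/\partial\theta$ form a basis of $\{Q/A^2:Q\in\mathcal P_{n+m}\}$. By Lemma A.1, their images under (3) form a basis of
$$\mathcal I=\{f\in\mathcal H(D_1):\ell_0(f)=\dots=\ell_{\nu-1}(f)=0\}.$$
This space has codimension $\nu$, so the $\ell_i$ are independent on $\mathcal H(D_1)$.

By (2), a function $P/D_2\in\mathcal H(D_2)$ is orthogonal to $\mathcal H(D_1)$ only if $D_1$ divides $P(-w)$, that is, only if $P=0$. The pairing of these two $2n$-dimensional spaces is thus non-degenerate. By (4), $\langle f,\rho_l\rangle=\ell_l(f)$ on $\mathcal H(D_1)$. Hence the $\rho_l$ are independent, and
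$$\{\rho\in\mathcal H(D_2):\rho\perp\mathcal I\}=\operatorname{span}\{\rho_0,\dots,\rho_{\nu-1}\}. \tag{16}$$

The disturbance is uncorrelated with the instruments. Stationarity therefore means $\hat G^*-\hat G\perp\mathcal I$. Statement 1 follows from (16) and from $\ell_i(\hat G^*-\hat G)=0$ for $i<\nu$.

For Statement 2, consider $A_+\in\mathcal P_n$ and $B_+\in\mathcal P_m$ satisfying
$$E\big\{\hat\varphi\,\big(\mathcal Y\{A_+/A\}y-\mathcal Z\{B_+/A\}u\big)\big\}=0,\qquad A_+(0)=c.$$
For $c=1$ these are the SRIVC equations, and for $c=0$ they describe the kernel of $R$. Put $\alpha=L_yA_+$ and $\beta=L_uB_+$. By Lemma A.1, the equations say that $(\alpha\hat B^*-\beta\hat A^*)/D_2\perp\mathcal I$ and $\alpha(0)=c$. By (5) and (16), this is equivalent to
$$(\alpha,\beta)=c(\hat A^*,\hat B^*)+\sum_l\eta_l(\alpha_l,\beta_l)$$
for a unique $\eta$.

The restriction $\deg B_+\le m$ is equivalent to $\ell_i(\beta/\hat A)=0$ for $i<\nu$. Since $\beta_l/\hat A=\hat G^*\alpha_l/\hat A-\rho_l$, it becomes $(\Lambda-\Gamma)\eta=c\gamma$. Taking $c=0$ proves the claim on non-singularity. Taking $c=1$ gives the polynomials of $S(\theta)$:
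$$A_+=L_y^{-1}\Big(\hat A^*+\sum_l\eta_l\alpha_l\Big),\quad B_+=L_u^{-1}\Big(\hat B^*+\sum_l\eta_l\beta_l\Big),\quad \eta=(\Lambda-\Gamma)^{-1}\gamma. \tag{17}$$
∎

Multiplying $A$ by a non-zero constant changes neither $\Lambda$, $\Gamma$ nor the polynomials in (17). We may therefore take $A$ monic in the next lemma.

**Lemma A.3.** *Let $A$ range over a bounded set of real monic polynomials of degree $n$, stable or not. Let $\theta^*$ range over a compact set of systems satisfying Assumption 1. For small $|T|$, the objects $\hat A,\hat A^*,\hat B^*,L_u,L_y,P_l,\alpha_l,\beta_l,\Lambda,\Gamma,\gamma$ extend analytically in $(T,A,\theta^*)$.*

*At $T=0$, we have $\hat A=A$, the maps $L_u,L_y$ are identities, $\Gamma=0$ and $\gamma=0$. The leading principal minor of $\Lambda$ of order $k$ is then $\Delta_k(A)$, and $\Delta_\nu(A^*)>0$.*

*Proof.* On any fixed disc, $\tau$, $\tau/s$, $g_i$ and the functions in (15) are jointly analytic in their argument and in small $T$. At $T=0$, we have $\tau=s$, $g_i=w^i$, $h_0=0$ and $h_1=1$.

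The coefficients of $\hat A$ are symmetric analytic functions of the zeros of $A$, and are thus analytic in its coefficients. The residue sums and the Hermite interpolant (4) are integrals over fixed large circles, so they are analytic too. The linear system (5) is non-singular at $T=0$. This proves analyticity. At $T=0$, the functions $G^*\alpha_l/A$ and $B^*/A$ have relative degree at least $r$, so $\Gamma=0$ and $\gamma=0$.

Still at $T=0$, put $\Psi(w)=D_2(w)/D_1(-w)=\psi_A(1/w)$. Let $Y_l$ be the polynomial part of $(-w)^l\Psi$. The polynomial $(-w)^lD_2(w)-Y_l(w)D_1(-w)$ has degree less than $2n$ and satisfies (4), so it equals $P_l$. Thus
$$\rho_l=\frac{(-w)^l\Psi-Y_l}{\Psi}=\frac{(-1)^l}{\Psi}\sum_{i\ge0}c_{i+l+1}w^{-i-1}.$$
Since $\Psi(\infty)=1$, we get $\Lambda=U\,[c_{i+l+1}]\operatorname{diag}((-1)^l)$, where $U$ is lower triangular with unit diagonal. The leading minor of order $k$ is therefore $(-1)^{k(k-1)/2}\det[c_{i+l+1}]_{i,l<k}$. Reversing the columns identifies it with $\Delta_k(A)$.

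Finally, if $A=A^*$, then $\mathcal H(D_1)=\mathcal H(D_2)$ and $\Lambda_{il}=\langle\rho_l,\rho_i\rangle$. The argument leading to (16) also applies at $T=0$, so this is the Gram matrix of independent functions. ∎

**Lemma A.4.** *Let $r\ge3$. Let $\theta$ and $\theta^*$ range over compact sets of stable coprime models of degree $n$ on which $b_0^*\ne0$ and (12) holds. For all small $T$, $R(\theta)$ is non-singular whenever $\nabla V(\theta)=0$.*

*Proof.* All estimates below are uniform on the compact sets. From $\sigma(w)=w+T^2w^3/12+O(T^4)$, we get
$$g_i=w^i+\frac{(i+1)T^2}{12}w^{i+2}+O(T^4).$$
Write $\hat G^*=\sum_{i\ge0}\mu_iw^{-i-1}$ and $\kappa=b_0^*/a_1^*$. We know that $\ell_i(\hat G^*)=0$ for $i<\nu$ and $\ell_\nu(\hat G^*)=\kappa$. It follows that
$$\mu_\nu=\kappa+O(T^2),\qquad\mu_{\nu-1}=O(T^2),\qquad\mu_{\nu-2}=-\frac{(\nu-1)\kappa T^2}{12}+O(T^4),$$
and $\mu_i=O(T^4)$ for $i<\nu-2$.

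Expand $\alpha_l/\hat A=f_{0l}+f_{1l}/w+\cdots$. The constant term contributes nothing to $\Gamma$. The other terms give $\Gamma_{il}=O(T^4)$ for $i\le\nu-2$, and
$$\Gamma_{\nu-1,l}=f_{1l}\Big(\mu_{\nu-2}+\frac{\nu T^2}{12}\mu_\nu\Big)+O(T^4)=\frac{\kappa T^2}{12}f_{1l}+O(T^4).$$

At a stationary point, take $\eta$ from Statement 1 of Lemma A.2. It is non-zero because $G\neq G^*$. It is bounded because the $\rho_l$ remain independent at $T=0$. From $\sum_l\eta_lP_l=\hat A\hat B^*-\hat B\hat A^*$ and (5), we obtain $\sum_l\eta_l\alpha_l=\hat A-\hat A^*$. Hence
$$\sum_l\eta_lf_{1l}=\frac{a_1^*}{a_1}\Big(\sum_i\lambda_i^*-\sum_i\lambda_i\Big)+O(T),$$
which is bounded away from zero.

The leading minor of $\Lambda$ of order $\nu-1$ is $d=\Delta_{\nu-1}(A)+O(T)$, which is also bounded away from zero. Thus $\eta$ spans the kernel of $\Lambda$, and the last column of the adjugate of $\Lambda$ is $d\,\eta/\eta_{\nu-1}$. Expanding the determinant gives
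$$\det(\Lambda-\Gamma)=-\frac{\kappa T^2}{12}\,\frac d{\eta_{\nu-1}}\sum_l\eta_lf_{1l}+O(T^4).$$
This is non-zero for small $T$, and Lemma A.2 applies. ∎

**Lemma A.5.** *Let $r\ge3$. Let $p(x)=\prod_i(1+z_ix)$ be real, of degree at least $r$, with $z_i\ne0$ and $|\arg z_i|<\pi/r$. Let $q$ be a finite product of factors $1+\kappa x$ and $(1-\kappa x)^{-1}$ with $\kappa\ge0$. For $f=\sum_l f_lx^l$, put $\mathcal D[f]=\det[f_{\nu+i-l}]_{i,l=0}^{\nu-1}$. Then $\mathcal D[pq]>0$.*

*Proof.* Associate with $f$ the lower triangular Toeplitz matrix $[f_{i-l}]_{i,l\ge0}$. Schoenberg's theorem [12] states that all its minors of order at most $\nu$ are non-negative if $f$ is a real polynomial with $f(0)>0$ and all zeros in $|\arg(-x)|\le\pi/(\nu+1)$. The matrices of the factors of $q$ are totally non-negative.

Factor $p=p_1p_2$ over the reals, with $p_1(0)=1$ and $\deg p_1\in\{\nu,\nu+1\}$. The number $\mathcal D[pq]$ is the minor with rows $\nu,\dots,2\nu-1$ and columns $0,\dots,\nu-1$ of the product of the matrices of $p_1$ and $p_2q$. All terms in its Cauchy–Binet expansion are non-negative. The term with intermediate indices $0,\dots,\nu-1$ equals $\mathcal D[p_1]$, so it suffices to show that $\mathcal D[p_1]>0$.

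If $\deg p_1=\nu$, the matrix defining $\mathcal D[p_1]$ is triangular with positive diagonal. If $\deg p_1=\nu+1$, the Jacobi–Trudi identity gives
$$\mathcal D[p_1]=\Big(\prod_iz_i\Big)^{\nu}\times\Big(\text{coefficient of }x^\nu\text{ in }\prod_i(1-x/z_i)^{-1}\Big), \tag{18}$$
with products over the factors of $p_1$. This identity does not require the sector condition.

A real $z_i$ contributes a series with positive coefficients. A pair $|z|e^{\pm\mathrm i\phi}$ contributes the coefficients $|z|^{-l}\sin((l+1)\phi)/\sin\phi$, which are positive for $l\le\nu$. Hence $\mathcal D[p_1]>0$. ∎

**Lemma A.6.** *With probability one, $R_N\to R$ and $V_N\to V$, together with their derivatives of each fixed order, uniformly on compact subsets of $\Theta$.*

*Proof.* On a compact set, the impulse responses of the filters and of their parameter derivatives have a common geometric bound. Each quantity in the statement is a sum of double series. Each term is a product of two such impulse response coefficients and a lagged sample second moment of $(u,y)$.

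For each pair of lags, the sample moment converges almost surely by ergodicity. By the Cauchy–Schwarz inequality, all these moments are bounded by $N^{-1}\sum_{k=1}^N(u^2(t_k)+y^2(t_k))$, which is almost surely bounded in $N$. Dominated convergence proves the claim. ∎
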